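# Variable selection for case-cohort studies of many diseases without a subcohort

Claude

*Autonomous unpublished manuscript*

## Summary

A case-cohort study of several diseases measures covariates on the cases and on a random subcohort. We ask when the subcohort can be discarded with no first-order loss relative to measuring the whole cohort. We consider $K$ diseases with proportional cause-specific hazards, each having incidence of order $\pi$ and of order $m$ cases. Covariates and linear predictors are bounded, and the baseline hazards and risk-set distribution are Lipschitz in time.

There are two answers. First, suppose that each covariate affects fewer than half of the diseases and that the nonzero effects are not too small. Then the cases alone select all $K$ models consistently and, as $K\to\infty$, attain the oracle variance of the full cohort. The number of covariates may far exceed $m$ if the coefficients and inverse information matrices are sparse. The fraction one half cannot be increased.

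Second, suppose that hazard ratios persist after a first diagnosis, that the number of covariates grows slowly, and that $K\to\infty$ with $K\le m^{2/3}$. Without any sparsity, the cases alone attain full-cohort efficiency if $K^2\pi\to\infty$. If $K^2\pi$ stays bounded, there are models in which no regular estimator does so, even with a subcohort of order $m$. In these models a subject with two diagnoses is worth exactly one subcohort member.

*Some key words*: Case-cohort design; Competing risks; Diverging number of outcomes; Oracle property; Semiparametric efficiency; Variable selection.

## 1. Introduction

In a large cohort, disease outcomes are often cheap to ascertain while covariates are expensive to measure. The case-cohort design of Prentice (1986) confines measurement to the cases and a random subcohort. One subcohort can serve every disease under study, and linkage to health records now makes the number of diseases large. The measured subjects then consist mostly of cases. It is natural to ask what the subcohort still contributes, and whether collections that contain only patients can do without it.

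For one disease, Self & Prentice (1988) and Kalbfleisch & Lawless (1988) studied pseudo-partial likelihoods, and Nan et al. (2004) derived the information bound. Sørensen & Andersen (2000) and Kang & Cai (2009) treated several diseases, and Kim et al. (2013) gained efficiency by adding the cases of other diseases to the weighted risk sets. Ni et al. (2016) proved an oracle property for penalized variable selection with a diverging number of covariates. Their oracle knows the true model but sees only the case-cohort sample, so it is less precise than a full-cohort analysis. All of these methods rely on the subcohort.

Patients with other diseases have long been used as controls (Smith et al., 1988; Wellcome Trust Case Control Consortium, 2007). The resulting estimates are biased when the exposure affects the control diseases. Two ideas for removing such a bias exist in other settings. One identifies a common shift by a median or a robust regression, assuming that most effects are zero. It appears in work on invalid instruments (Han, 2008), the multinomial lasso (Friedman et al., 2010) and latent confounding, where Wang et al. (2017) obtained oracle power in linear models. The other uses subjects with a first event as the population at risk for a second, as in studies of second primary cancers (Begg & Berwick, 1997) and capture-recapture experiments (Yip et al., 1996). Ballout et al. (2019) studied sparse estimation for several case subtypes when controls are available. To our knowledge, it has not been determined when cases alone can match the full cohort in a proportional hazards model.

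In this paper we answer that question under the regularity conditions of § 3·2. The starting point is that the cases estimate every difference between the coefficient vectors of two diseases. After averaging over many control diseases, only one unknown vector, common to all diseases, separates the result from an efficient full-cohort analysis. Theorem 1 recovers this vector from sparsity across diseases, and Theorem 2 recovers it from second diagnoses. Theorem 3 shows that the boundary in each case is sharp. The second boundary is that of the birthday problem: there are of order $nK^2\pi^2$ subjects with two diagnoses in a cohort of size $n$, and they must outnumber the $n\pi$ cases of a single disease.

## 2. Pseudo-partial likelihood with cases as controls

Consider $n$ independent and identically distributed subjects followed over $[0,1]$, and $K\ge2$ diseases. Let $Z_i(t)$ be a predictable $d\times1$ covariate process. Let $Y_i(t)$ indicate that subject $i$ is uncensored and free of all $K$ diseases just before $t$. The process $N_{ik}(t)$, which counts a first diagnosis of type $k$, has intensity

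$$\pi\,Y_i(t)\lambda_k(t)\exp\{\beta_k^{\rm T}Z_i(t)\}\qquad(k=1,\dots,K).\tag{1}$$

The factor $\pi$ sets the scale of the incidence, and $m=n\pi$ that of the number of cases per disease. All quantities may depend on $n$. Censoring may depend on the covariates. We write $S_k=\{j:\beta_{kj}\ne0\}$ and say that covariate $j$ affects disease $k$ if $j\in S_k$.

For a case, let $D_i$ be the type of the first diagnosis, $T_i$ its time and $X_i=Z_i(T_i)$. With $q_t(A)=E[Y(t)1\{Z(t)\in A\}]$, model (1) gives

$${\rm pr}(D=k,\,T\in dt,\,X\in dz)=\pi\lambda_k(t)\exp(\beta_k^{\rm T}z)\,q_t(dz)\,dt.\tag{2}$$

Let $V_k(t)$ be the covariance matrix of the distribution proportional to $\exp(\beta_k^{\rm T}z)q_t(dz)$, and define

$$f_k(t)=\lambda_k(t)\int\exp(\beta_k^{\rm T}z)\,q_t(dz),\qquad I_k=\int_0^1V_k(t)f_k(t)\,dt,\qquad\Theta_k=I_k^{-1}.$$

Put $\sigma_{kj}^2=(\Theta_k)_{jj}$. If everyone were measured, the information about $\beta_k$ in the first diagnoses would be $mI_k$ (Andersen & Gill, 1982; Begun et al., 1983). We call $\Theta_k/m$ the full-cohort variance. We call $(I_{k,SS})^{-1}/m$, with $S=S_k$, the full-cohort oracle variance.

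Divide $[0,1]$ into $\lceil m^{1/3}\rceil$ blocks of equal length $h$. For a block $B$, let $\mathcal C_{kB}=\{i:D_i=k,\ T_i\in B\}$ and $n_{kB}=|\mathcal C_{kB}|$. For each pair of diseases define

$$\ell_{kl}(\delta)=\frac1m\sum_B\sum_{i\in\mathcal C_{kB}}\Big\{\delta^{\rm T}X_i-\log\sum_{i'\in\mathcal C_{lB}}\exp(\delta^{\rm T}X_{i'})\Big\}.$$

This is the pseudo-partial likelihood of Self & Prentice (1988) for disease $k$, with contemporaneous cases of disease $l$ in place of the subcohort. It is concave, and by (2) it targets $\delta_{kl}=\beta_k-\beta_l$.

Our second method also uses later follow-up. Let $Y^\circ_{il}(t)$ indicate that subject $i$ had a first diagnosis of type $l$ before $t$, is still followed, and has had no second diagnosis. Suppose that the process $N^\circ_{ikl}(t)$, which counts a second diagnosis of type $k\ne l$, has intensity

$$\pi\,Y^\circ_{il}(t)\lambda^\circ_{kl}(t)\exp\{\beta_k^{\rm T}Z_i(t)\}.\tag{3}$$

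Thus one disease may change the baseline hazard of another, but not its hazard ratios. Put $M=nK(K-1)\pi^2/2$, which is the order of the number of second diagnoses. If the covariates of cases are known after their first diagnosis, we can compute

$$\ell^\circ_k(\beta)=\frac1M\sum_{l\ne k}\sum_{i=1}^n\int_0^1\Big[\beta^{\rm T}Z_i(t)-\log\sum_{i'=1}^nY^\circ_{i'l}(t)\exp\{\beta^{\rm T}Z_{i'}(t)\}\Big]dN^\circ_{ikl}(t).$$

## 3. Variable selection without a subcohort

### 3·1. *The procedure*

Let $L=\log(dKm)$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\iota_j$ for the $j$th unit vector.

*Step* 1 (Contrasts). Let $\tilde\delta_{kl}$ maximize $\ell_{kl}(\delta)-Lm^{-1/2}\|\delta\|_1$. Put $\hat I_k=-\nabla^2\ell_{kk}(0)$, which is $m^{-1}$ times the within-block sum of squares and products for the cases of disease $k$. Let the $j$th row of $\hat\Theta_k$ minimize $\|\theta\|_1$ subject to $\|\hat I_k\theta-\iota_j\|_\infty\le m^{-1/4}$. Define

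$$\hat\delta_{kl}=\tilde\delta_{kl}+\hat\Theta_k\nabla\ell_{kl}(\tilde\delta_{kl}),\qquad\hat\delta_{kk}=0,\qquad\hat\sigma^2_{kj}=(\hat\Theta_k)_{jj}.$$

This is the debiased lasso (Zhang & Zhang, 2014; van de Geer et al., 2014), with the matrix estimator of Cai et al. (2011). Yu et al. (2021) used the same combination for the full-cohort Cox model.

*Step* 2 (Location). Use one of two methods.

* Method I takes $\tilde\beta_{kj}$ to be a median of $\hat\delta_{k1,j},\dots,\hat\delta_{kK,j}$.
* Method II takes $\tilde\beta_k=\hat\delta_k+\hat\mu$, where $\hat\delta_k=K^{-1}\sum_l\hat\delta_{kl}$ and $\hat\mu$ maximizes $\sum_k\ell^\circ_k(\hat\delta_k+\mu)$.

*Step* 3 (Selection). For a threshold $\tau$, let $\hat S_k=\{j:m^{1/2}|\tilde\beta_{kj}|>\tau\hat\sigma_{kj}\}$.

*Step* 4 (Refitting). Put $\check\beta_{kj}=0$ for $j\notin\hat S_k$. For $j\in\hat S_k$, Method I takes $\check\beta_{kj}$ to be the average of $\hat\delta_{kl,j}$ over $\{l:j\notin\hat S_l\}$, and Method II takes $\check\beta_{kj}=\tilde\beta_{kj}$. With $S=\hat S_k$, the final estimator $\hat\beta_k$ is zero off $S$, and

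$$\hat\beta_{k,S}=\check\beta_{k,S}+(\hat I_{k,SS})^{-1}\frac1K\sum_{l=1}^K\{\nabla\ell_{kl}(\check\beta_k-\check\beta_l)\}_S.$$

Any quantity that is undefined is set to zero. Under the conditions of our theorems this happens with vanishing probability.

### 3·2. *Regularity conditions*

Let $e^\circ_{kl}(t)$ and $V^\circ_{kl}(t)$ be the mean and covariance matrix of $Z(t)$ under the weight $Y^\circ_l(t)\exp\{\beta_k^{\rm T}Z(t)\}$. Define

$$J_k=\frac nM\sum_{l\ne k}\int_0^1V^\circ_{kl}(t)\,E\{dN^\circ_{1kl}(t)\},\qquad J=\sum_kJ_k.$$

Limits are taken as $m\to\infty$. The conditions below involve a constant $C_0$ that does not depend on $n$, $j$, $k$, $l$ or $t$.

*Condition* 1. We have $C_0^{-1}\le\lambda_k(t)\le C_0$ and $|\lambda_k(t)-\lambda_k(t')|\le C_0|t-t'|$.

*Condition* 2. Almost surely, $\|Z(t)\|_\infty\le C_0$ and $|\beta_k^{\rm T}Z(t)|\le C_0$. The measure $q_t$ has mass at least $C_0^{-1}$, and $\|q_t-q_{t'}\|_{\rm TV}\le C_0|t-t'|$.

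*Condition* 3. The eigenvalues of $I_k$ lie in $[C_0^{-1},C_0]$.

*Condition* 4. Each $\beta_k$ and each row of $\Theta_k$ has at most $s$ nonzero entries, and $sL=o(m^{1/6})$.

*Condition* 5. Model (3) holds with $\lambda^\circ_{kl}(t)\le C_0$ and $\|V^\circ_{kl}(t)\|\le C_0$, and the eigenvalues of $J$ are at least $C_0^{-1}$. Moreover, $K\le m^{2/3}$ and $dL=o\{\min(m,M)^{1/6}\}$.

Condition 1 makes the incidences comparable. The Lipschitz property in Condition 2 holds for time-fixed covariates if the censoring hazard is bounded before time 1. It also allows covariates that jump at a bounded rate. These two conditions imply that $K\pi$ is bounded, because $\pi\sum_k\int f_k\le1$. Condition 3 is the usual nonsingularity requirement. Condition 4 allows $d$ to grow faster than any power of $m$, and it imposes no sparsity if we take $s=d$. Condition 5 is needed only for Method II, and it implies Condition 4 with $s=d$.

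### 3·3. *Asymptotic properties*

Let $s_{\rm tot}=\sum_k|S_k|$, assumed positive when selection is discussed. Let $b_{\min}$ be the smallest value of $m^{1/2}|\beta_{kj}|/\sigma_{kj}$ among the nonzero coefficients. We say that selection is consistent if ${\rm pr}(\hat S_k=S_k\text{ for all }k)\to1$. For a fixed $c>0$, consider the requirement

$$\tau=(1+c)\{2\log(dK)\}^{1/2},\qquad b_{\min}\ge(1+2c)\big[\{2\log(dK)\}^{1/2}+(2\log s_{\rm tot})^{1/2}\big].\tag{4}$$

This is the signal strength that suffices for thresholding normal estimators with the full-cohort variances; see Butucea et al. (2018). In the theorems, $k$ and $u$ are arbitrary deterministic sequences. Proofs are in the Appendix.

**Theorem 1.** *Suppose that Conditions 1–4 hold, that $K\ge3$, and that every covariate affects fewer than $K/2$ diseases. Use Method I.*

(i) *If $\tau/L^{1/2}\to\infty$ and $b_{\min}\ge2\tau$, then selection is consistent.*

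(ii) *If $K\to\infty$ and every covariate affects at most $(1/2-c_0)K$ diseases for a fixed $c_0>0$, then selection is consistent under* (4).

(iii) *In either case, let $S=S_k$ and let $u$ be a unit vector indexed by $S$. Then $u^{\rm T}(\hat\beta_{k,S}-\beta_{k,S})=O_p(m^{-1/2})$. If $K\to\infty$, then*

$$m^{1/2}\{u^{\rm T}(I_{k,SS})^{-1}u\}^{-1/2}\,u^{\rm T}(\hat\beta_{k,S}-\beta_{k,S})\to N(0,1)\tag{5}$$

*in distribution.*

The variance in (5) is that of an oracle who knows the true model and has the covariate histories of all $n$ subjects. Method I uses one covariate vector per case and none from anyone else. The number of diseases may diverge arbitrarily slowly, and the control diseases for each covariate need not be known in advance.

**Theorem 2.** *Suppose that Conditions 1–3 and 5 hold and that $K\to\infty$. Use Method II. The covariates may affect any number of diseases.*

(i) *For a unit vector $u\in\mathbb R^d$,*

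$$\{u^{\rm T}(m^{-1}\Theta_k+M^{-1}J^{-1})u\}^{-1/2}\,u^{\rm T}(\tilde\beta_k-\beta_k)\to N(0,1)$$

*in distribution. In particular, $\tilde\beta_k$ has the full-cohort variance asymptotically if $K^2\pi\to\infty$.*

(ii) *If $K^2\pi\to\infty$ and* (4) *holds, then selection is consistent and* (5) *holds.*

Part (i) needs no lower bound on the nonzero coefficients. The condition $K^2\pi\to\infty$ is compatible with $K\pi\to0$, in which case a vanishing fraction of the cohort is measured. A single disease then has far fewer second diagnoses than first diagnoses. The method works because all the second diagnoses are pooled to estimate one vector.

## 4. Lower bounds

In this section the analyst also sees the follow-up times of all subjects. In parts (ii) and (iii) below, the data further include second diagnoses and the covariates of a random subcohort of size $\tilde n\ge0$.

We use the following family of models, indexed by $\theta\in\mathbb R$ and $\gamma\in\mathbb R^K$. Covariates are time-fixed and independent, with values $\pm1$. All but the first are symmetric and have zero coefficients. There is no censoring before time 1, and

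$${\rm pr}(Z_1=z)=\frac{e^{-\theta z}}{2\cosh\theta},\quad\beta_{k1}=\theta+\gamma_k,\quad\lambda_k=\frac{\cosh\theta}{\cosh\gamma_k},\quad\lambda^\circ_{kl}=\frac1{\cosh\theta\cosh\gamma_k}.\tag{6}$$

When $\theta$, $\|\gamma\|_\infty$ and $K\pi$ are bounded, Conditions 1–3 hold with diagonal $I_k$, and so does the first sentence of Condition 5.

**Theorem 3.** *Suppose that $K\pi$ is bounded. The models below satisfy Conditions 1–3 and have diagonal $I_k$.*

(i) *Suppose that only first diagnoses are recorded and there is no subcohort. There are two models under which the data have the same distribution, although the first covariate affects disjoint sets of diseases in them. Each set is nonempty with at most $\lceil K/2\rceil$ elements, and the nonzero coefficients have absolute value 1.*

(ii) *Let $0<x_n\le1$ and $x_n^2(M+\tilde n)\to0$. There are two models of the form* (6), *with sets of affected diseases as in* (i) *and nonzero coefficients of absolute value $x_n$, under which the distributions of the data have total variation distance tending to zero.*

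(iii) *Suppose that $\pi\to0$ and $(M+\tilde n)/m\to r<\infty$, and fix $b\in\mathbb R$. Suppose that, for every fixed $x_0$ and $y_0$, an estimator satisfies $m^{1/2}(\hat\beta_{11}-\beta_{11})\to N(0,v)$ in distribution under* (6) *with $\theta=b+x_0m^{-1/2}$ and $\gamma=y_0m^{-1/2}\iota_1$. Then $r>0$ and*

$$v\ge1+r^{-1}\cosh^2b,$$

*whereas $\sigma_{11}^2\to1$.*

(iv) *Suppose that first diagnoses and all covariates are observed for the whole cohort, that $dK\to\infty$ and that $\log(dK)=o(m)$. For each $c\in(0,1)$ there are models with $s_{\rm tot}=1$ and $b_{\min}=\{1-c+o(1)\}\{2\log(dK)\}^{1/2}$ over which the average probability of correct selection tends to zero for every procedure.*

Part (i) shows that the restriction to fewer than $K/2$ diseases in Theorem 1 is exactly the limit of identifiability. By part (ii), the obstacle persists for effects smaller than $(M+\tilde n)^{-1/2}$ when further data are added. Part (iv) shows that, when $\log s_{\rm tot}=o\{\log(dK)\}$, the signal strength in (4) could not be reduced to first order by measuring the whole cohort.

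Part (iii) complements Theorem 2. Let $K\to\infty$ and $\tilde n=O(m)$, under the growth restrictions of Condition 5. Then a regular estimator with the full-cohort variance for all coefficient patterns exists if and only if $K^2\pi\to\infty$, and in that case it needs no subcohort.

The constant is also exact. The bound depends on the subcohort and the second diagnoses only through $\tilde n+M$, and in this family the expected number of second diagnoses is $M\{1+o(1)\}$. Moreover, $J$ is diagonal with first entry tending to $\cosh^{-2}b$. Hence Method II attains the bound when $\tilde n=0$, $r>0$ and the conditions of Theorem 2 hold.

## 5. Practical implementation considerations

Every optimization in § 3·1 is a convex problem. The matrices $\hat\Theta_k$ are computed once per disease, and the pairwise fits can be run in parallel. Since constants can be moved between $\pi$ and $\lambda_k$, any sequence of the order of the number of cases per disease can serve as $m$. The tuning constants were chosen to keep the proofs short.

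The proofs show that $(\hat I_{k,SS})^{-1}$ consistently estimates the matrix in (5). They also show that $J$ is consistently estimated by the negative Hessian of the objective function for $\hat\mu$. These estimates omit a contribution of relative order $1/K$ to the variance, so they are suitable only when $K$ is large.

The ratio $M/m=K(K-1)\pi/2$ gives a first-order guide to design. For 100 diseases, each with incidence 0·2%, it is about 10. In family (6), the second diagnoses are then worth about ten subcohort members per case of any one disease.

## 6. Discussion

The proof of Theorem 1 uses only the distribution (2). It therefore remains valid if all $K$ hazards are multiplied by a common unobserved process, such as a propensity to seek care, which may depend on the covariates. One absorbs this process into $q_t$, which must still satisfy Condition 2. An ordinary full-cohort analysis is generally biased in that situation.

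Each method replaces random sampling by an assumption. Method I requires that no covariate affects half of the diseases, and Method II that hazard ratios survive a first diagnosis. Neither assumption can be fully checked from the data that the method uses, so a subcohort retains its value as a check. Our benchmark is the full-cohort analysis of first diagnoses. Under (3), a full cohort could add a fraction of order $K\pi$ to its information by using second diagnoses as well.

Several questions remain. We do not claim efficiency for fixed $K$, and we have not extended Method II to $d>m$. When $s=d$, Condition 4 is somewhat stronger than the fifth-power condition of Ni et al. (2016). We have not shown that the term involving $s_{\rm tot}$ in (4) is necessary. Like other oracle results, (5) is not uniform over coefficients near zero (Leeb & Pötscher, 2008). Finally, our results are asymptotic, and we have not studied finite-sample performance.

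## Appendix

### *Proofs of the theorems*

Throughout, $C$ denotes a constant that depends only on the fixed constants in the statement being proved. Put

$$a=(L/m)^{1/2},\qquad\varepsilon=L^{1/2}m^{-1/3},\qquad\eta=sLm^{-1/6}.$$

Condition 4 gives $\eta\to0$, $s^2\varepsilon\to0$, $\varepsilon^2=o(a)$ and $sa\le\eta m^{-1/3}$. Also $h\le\varepsilon$. Lemmas A1–A4 assume Conditions 1–4.

The count $n_{kB}$ is binomial with mean $m\int_Bf_k$, which is of order $mh$. By Bernstein's inequality and a union bound, with probability tending to one,

$$n_{kB}=\{1+O(\varepsilon)\}\,m\int_Bf_k\qquad\text{uniformly in }k,B.$$

In Lemmas A1–A3 we condition on the sets $\mathcal C_{kB}$, and all bounds are uniform on this event.

Let $Q_{lB}=\int_B\lambda_l(t)q_t\,dt/\int_B\lambda_l(t)\,dt$. Let $P_{klB}$ be the distribution proportional to $\exp(\beta_k^{\rm T}z)Q_{lB}(dz)$, with mean $\nu_{klB}$ and covariance matrix $V_{klB}$. By (2), the $X_i$ are conditionally independent, and those in $\mathcal C_{lB}$ have distribution $P_{llB}$. The density $w_{klB}=dP_{klB}/dP_{llB}$ is proportional to $\exp(\delta_{kl}^{\rm T}z)$, and it is bounded above and away from zero. Define

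$$R_{kl}=\frac1m\sum_B\frac{n_{kB}}{n_{lB}}\sum_{i\in\mathcal C_{lB}}w_{klB}(X_i)(X_i-\nu_{klB}),\qquad W_k=R_{kk},\qquad\bar R_k=\frac1K\sum_lR_{kl}.$$

Each $R_{kl}$ has mean zero, and its randomness comes only from the cases of disease $l$.

**Lemma A1.** *For all $k$, $l$ and $B$, we have $\|\nu_{klB}-\nu_{kkB}\|_\infty\le Ch^2$ and $\|m^{-1}\sum_Bn_{kB}V_{klB}-I_k\|_\infty\le C\varepsilon$.*

*Proof.* The function $g(t)=\lambda_l(t)/\int_B\lambda_l-\lambda_k(t)/\int_B\lambda_k$ integrates to zero over $B$, and $|g|\le C$ on $B$ by Condition 1. Hence, for any $t_0\in B$,

$$\|Q_{lB}-Q_{kB}\|_{\rm TV}=\Big\|\int_Bg(t)(q_t-q_{t_0})\,dt\Big\|_{\rm TV}\le Ch^2.$$

By Condition 2, exponential weighting and normalization preserve this bound, which proves the first claim. Similarly, $\|Q_{lB}-q_t\|_{\rm TV}\le Ch$ for $t\in B$, so $\|V_{klB}-V_k(t)\|_\infty\le Ch$. The estimate of $n_{kB}$ now gives the second claim. □

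Call a vector sparse if it has at most $s^2$ nonzero entries. The product of $\Theta_k$ and a vector with at most $s$ nonzero entries is sparse. When $s=d$, every vector is sparse.

**Lemma A2.** (i) *Let $\mathcal L\subset\{1,\dots,K\}$, and let $v_{kl}$ be deterministic sparse vectors with $\sum_k\|v_{kl}\|\le\omega$ for each $l\in\mathcal L$. For $0\le x\le m^{1/2}/s$,*

$${\rm pr}\Big\{\Big|\sum_{l\in\mathcal L}\sum_kv_{kl}^{\rm T}R_{kl}\Big|>Cx\omega(|\mathcal L|/m)^{1/2}\Big\}\le2e^{-x^2}.$$

(ii) *For a deterministic sparse $v\ne0$, the variable $m^{1/2}v^{\rm T}W_k/(v^{\rm T}I_kv)^{1/2}$ is asymptotically standard normal. Its absolute value exceeds $x$ with probability at most $2\exp[-\{1-o(1)\}x^2/2]$, uniformly in $k$, $v$ and $x\le CL^{1/2}$.*

*Proof.* A sparse vector satisfies $\|v\|_1\le s\|v\|$. Since $w_{klB}$ and $n_{kB}/n_{lB}$ are bounded, Lemma A1 gives

$${\rm var}(v^{\rm T}R_{kl})\le Cm^{-2}\sum_Bn_{kB}\,v^{\rm T}V_{klB}v\le Cm^{-1}(v^{\rm T}I_kv+s^2\varepsilon\|v\|^2)\le C\|v\|^2/m.$$

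By Minkowski's inequality, the cases of each disease $l$ contribute variance at most $C\omega^2/m$ to the sum in (i). That sum has independent centred terms, one per case, each bounded by $Cs\omega/m$. Bernstein's inequality proves (i).

For (ii), Lemma A1 gives ${\rm var}(v^{\rm T}W_k)=\{1+o(1)\}v^{\rm T}I_kv/m$, and the terms are bounded by $Cs\|v\|/m$. Since $sL^{1/2}=o(m^{1/2})$, Lindeberg's theorem and Bernstein's inequality apply. □

We call a sum as in Lemma A2(i) *diffuse* if $\omega\le C/K$. A diffuse sum is $O_p\{(Km)^{-1/2}\}$. The maximum of $dK$ diffuse sums is $O_p[\{\log(dK)/(Km)\}^{1/2}]$.

**Lemma A3.** *With probability tending to one, $\max_{k,j}|\hat\sigma_{kj}/\sigma_{kj}-1|=o(1)$ and, for all $k$ and $l$,*

$$\|\nabla\ell_{kl}(\delta_{kl})-W_k+R_{kl}\|_\infty\le C\varepsilon^2,\qquad\|R_{kl}\|_\infty+\|\Theta_kR_{kl}\|_\infty\le Ca,\tag{A1}$$

$$\|\nabla^2\ell_{kl}(\delta)+I_k\|_\infty\le C\varepsilon\quad\text{whenever }\|\delta-\delta_{kl}\|_1\le m^{-1/3},\tag{A2}$$

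$$\|\hat\delta_{kl}-\delta_{kl}-\Theta_k(W_k-R_{kl})\|_\infty\le C\eta(sm)^{-1/2}.\tag{A3}$$

*Proof.* Write $w=w_{klB}$. By Hoeffding's inequality and a union bound, the averages over $\mathcal C_{lB}$ of $w(X_i)$, $w(X_i)X_{ij}$ and $w(X_i)X_{ij}X_{ij'}$ are within $C\varepsilon$ of their means, simultaneously for all indices.

Let $\bar w$ and $\bar A$ be the averages of $w(X_i)$ and $w(X_i)(X_i-\nu_{klB})$. The weighted mean of the $X_i$ in $\mathcal C_{lB}$ is $\nu_{klB}+\bar A/\bar w$, which equals $\nu_{kkB}+\bar A+O(\varepsilon^2)$ entrywise by Lemma A1. Substitution in the gradient proves the first part of (A1). The second part follows from Lemma A2(i) with $x^2=3L$ and a union bound.

The negative Hessian at $\delta_{kl}$ is the sum over $B$ of $n_{kB}/m$ times the weighted covariance matrix in $\mathcal C_{lB}$. That matrix is within $C\varepsilon$ of $V_{klB}$ entrywise. Moving $\delta$ by $m^{-1/3}$ in the $\ell_1$ norm multiplies the weights by $1+O(m^{-1/3})$. Together with Lemma A1, this proves (A2). In particular, $\|\hat I_k-I_k\|_\infty\le C\varepsilon$.

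We next bound the lasso error by the usual cone argument; compare Huang et al. (2013). Put $\kappa=Lm^{-1/2}$. By (A1), $\|\nabla\ell_{kl}(\delta_{kl})\|_\infty\le Ca\le\kappa/2$ for large $m$. Let $T$ be the support of $\delta_{kl}$, so that $|T|\le2s$. Suppose that $\|v\|_1\le m^{-1/3}$ and that the penalized objective at $\delta_{kl}+v$ is at least its value at $\delta_{kl}$. Taylor expansion gives

$$0\le v^{\rm T}Hv\le3\kappa\|v_T\|_1-\kappa\|v_{T^c}\|_1,$$

where $\|H-I_k\|_\infty\le C\varepsilon$. Hence $\|v\|_1\le Cs^{1/2}\|v\|$. Since $s\varepsilon\to0$, it follows that $v^{\rm T}Hv\ge\|v\|^2/C$. Therefore $\|v\|_1\le Cs\kappa=C\eta m^{-1/3}$, which is $o(m^{-1/3})$. By concavity, a maximizer exists and satisfies $\|\tilde\delta_{kl}-\delta_{kl}\|_1\le Cs\kappa$.

Let $\theta$ and $\hat\theta$ be the $j$th rows of $\Theta_k$ and $\hat\Theta_k$. We have $\|\theta\|_1\le Cs^{1/2}$ and $s^{1/2}\varepsilon=o(m^{-1/4})$. Thus $\theta$ is feasible in Step 1, and $\|\hat\theta\|_1\le\|\theta\|_1$. For $v=\hat\theta-\theta$, this gives $\|v\|_1\le2s^{1/2}\|v\|$ and $\|I_kv\|_\infty\le Cm^{-1/4}$. Then $\|v\|^2\le Cv^{\rm T}I_kv\le Cm^{-1/4}\|v\|_1$, so $\|v\|_1\le Csm^{-1/4}=o(1)$. This proves the claim about $\hat\sigma_{kj}$.

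Finally, let $H$ be the average of $-\nabla^2\ell_{kl}$ on the segment from $\delta_{kl}$ to $\tilde\delta_{kl}$. Then

$$\hat\delta_{kl,j}-\delta_{kl,j}=\theta^{\rm T}\nabla\ell_{kl}(\delta_{kl})+(\hat\theta-\theta)^{\rm T}\nabla\ell_{kl}(\delta_{kl})+(\iota_j-H\hat\theta)^{\rm T}(\tilde\delta_{kl}-\delta_{kl}).$$

The first term is $\theta^{\rm T}(W_k-R_{kl})+O(s^{1/2}\varepsilon^2)$. The other two are $O(sLm^{-3/4})$, because $\|\iota_j-H\hat\theta\|_\infty\le Cm^{-1/4}$. Both errors are at most $C\eta(sm)^{-1/2}$, which proves (A3). For $k=l$, the left side of (A3) is zero. □

The next lemma isolates what is needed from Step 2.

**Lemma A4.** (i) *Suppose that $dK\to\infty$ and*

$$\max_{k,j}|\tilde\beta_{kj}-\beta_{kj}-(\Theta_kW_k)_j|=o_p[\{\log(dK)/m\}^{1/2}].\tag{A4}$$

*Then selection is consistent under* (4).

(ii) *Suppose that selection is consistent and that $\Delta_l=\check\beta_l-\beta_l$ satisfies $\max_l\|\Delta_l\|_\infty=O_p(a)$. Let $S=S_k$. Extend $(I_{k,SS})^{-1}u$ by zeros to a vector $\tilde u\in\mathbb R^d$, and put $v=I_k\tilde u$. Then $\|v\|\le C$ and*

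$$u^{\rm T}(\hat\beta_{k,S}-\beta_{k,S})=\tilde u^{\rm T}W_k+\frac1K\sum_lv^{\rm T}\Delta_l+O_p\{(Km)^{-1/2}\}+o_p(m^{-1/2}).\tag{A5}$$

*Proof.* Put $t_0=\{2\log(dK)\}^{1/2}$ and $t_1=(2\log s_{\rm tot})^{1/2}$. By Lemma A2(ii) and a union bound, with probability tending to one, $m^{1/2}|(\Theta_kW_k)_j|/\sigma_{kj}$ is at most $(1+c/2)t_0$ for all $(k,j)$. It is also at most $t_1+ct_0/2$ for all nonzero coefficients. By (A4) and Lemma A3, $m^{1/2}|\tilde\beta_{kj}|/\hat\sigma_{kj}$ is then at most $\{1+c/2+o_p(1)\}t_0$ for the zero coefficients. It is at least $\{1+3c/2-o_p(1)\}t_0$ for the others. This proves (i).

For (ii), work on the event of correct selection. Each $\Delta_l$ is supported on $S_l$, so $\|\Delta_l\|_1=O_p(sa)=o_p(m^{-1/3})$ and $\|\Delta_l\|=O_p(s^{1/2}a)$, uniformly in $l$. By (A1) and (A2),

$$\frac1K\sum_l\nabla\ell_{kl}(\check\beta_k-\check\beta_l)=W_k-\bar R_k-I_k\Delta_k+\frac1K\sum_lI_k\Delta_l+O_p(\varepsilon^2)$$

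entrywise. On $S$, the remainder has Euclidean norm $O_p(s^{1/2}\varepsilon^2)=o_p(m^{-1/2})$, and the whole vector has norm $O_p(s^{1/2}a)$. Since $\|\hat I_{k,SS}-I_{k,SS}\|\le Cs\varepsilon$, replacing $\hat I_{k,SS}$ by $I_{k,SS}$ in Step 4 costs $O_p(s^{3/2}\varepsilon a)=o_p(m^{-1/2})$. The term $-I_k\Delta_k$ then cancels the error of $\check\beta_{k,S}$. The sum $\tilde u^{\rm T}\bar R_k$ is diffuse, and (A5) follows. □

For Method II, put $m_*=\min(m,M)$ and $\bar\beta=K^{-1}\sum_k\beta_k$. Let $\mathcal M_{ikl}$ be $N^\circ_{ikl}$ minus its compensator, and define

$$U=\frac1M\sum_{i=1}^n\sum_{k\ne l}\int_0^1\{Z_i(t)-e^\circ_{kl}(t)\}\,d\mathcal M_{ikl}(t).$$

This is a sum of independent centred vectors, and ${\rm var}(U)=J/M$. A subject has at most one second diagnosis and $K\pi\le C$, so each term has norm at most $Cd^{1/2}/M$. Since $E\{Y^\circ_{il}(t)\}\le C\pi$, we also have $\|J_k\|\le C/K$.

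**Lemma A5.** *Under Conditions 1–3 and 5, in Euclidean norm,*

$$\hat\mu-\bar\beta=J^{-1}U-J^{-1}\sum_kJ_k\Theta_k(W_k-\bar R_k)+o_p(m_*^{-1/2}).$$

*Proof.* Let $n_l(t)=\sum_iY^\circ_{il}(t)$. Let $\hat E_{kl}(t)$ and $\hat V_{kl}(t)$ be the mean and covariance matrix in this risk set under the weights $\exp\{\beta_k^{\rm T}Z_i(t)\}$. Given $n_l(t)\ge1$, the covariates in the risk set are independent and identically distributed, and the weights are bounded above and below. Hence each entry of $\hat E_{kl}-e^\circ_{kl}$ and of $\hat V_{kl}-V^\circ_{kl}$ has conditional mean square at most $C/n_l(t)$. The intensity of $\sum_iN^\circ_{ikl}$ is at most $C\pi n_l(t)$, and $E\{n_l(t)\}\le Cm$.

The score $\sum_k\nabla\ell^\circ_k(\beta_k)$ equals $U$ with $\hat E_{kl}$ in place of $e^\circ_{kl}$. The martingale isometry therefore gives

$$E\Big\|\sum_k\nabla\ell^\circ_k(\beta_k)-U\Big\|^2\le CK^2\pi d/M^2\le Cd/(Mm).$$

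Let $H_k=-\nabla^2\ell^\circ_k(\beta_k)=M^{-1}\sum_{i}\sum_{l\ne k}\int\hat V_{kl}\,dN^\circ_{ikl}$. Replacing $\hat V_{kl}$ by $V^\circ_{kl}$ changes $H_k$ by at most $CK\pi dm^{1/2}/M\le Cd/(Km^{1/2})$ in expected Frobenius norm. After the replacement, $H_k$ is a sum of independent terms with total mean $J_k$. Each term has Frobenius norm at most $Cd^{1/2}/M$ and is nonzero with probability at most $CK\pi^2$. The same argument applies to $\sum_kH_k$, with probability at most $CK^2\pi^2$. Consequently

$$\sum_k\|H_k-J_k\|=O_p\{dm^{-1/2}+(dK/M)^{1/2}\},\qquad\Big\|\sum_kH_k-J\Big\|=O_p(dm_*^{-1/2}).$$

Also $\sum_k\|H_k\|=O_p(1)$, because $\|V^\circ_{kl}\|\le C$ and there are $O_p(M)$ second diagnoses.

Put $\xi_k=\hat\delta_k-(\beta_k-\bar\beta)$. By (A1) and (A3) with $s=d$, uniformly in $k$,

$$\|\xi_k-\Theta_k(W_k-\bar R_k)\|=o_p(m^{-1/2}),\qquad\|\xi_k\|_\infty=O_p(a).\tag{A6}$$

Let $G(x)=\sum_k\nabla\ell^\circ_k(\beta_k+\xi_k+x)$, which is the gradient of the objective at $\mu=\bar\beta+x$. Consider $\|x\|\le\rho=d^{1/2}Lm_*^{-1/2}$. Between $\beta_k$ and $\beta_k+\xi_k+x$, all log weights change by at most some $y=O_p(dLm_*^{-1/2})=o_p(1)$. Such a change multiplies a weighted covariance matrix by at most $e^{2y}$, and by at least $e^{-2y}$, in the positive-semidefinite order. Thus, uniformly on this ball,

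$$G(x)=U-\sum_kJ_k\xi_k-Jx+O_p\Big[\Big(\frac d{Mm}\Big)^{1/2}+\Big\{\frac d{m^{1/2}}+\Big(\frac{dK}M\Big)^{1/2}\Big\}d^{1/2}a+\frac{dL\rho}{m_*^{1/2}}\Big].$$

Condition 5 gives $d^2KL/m\to0$ and $d^{3/2}L^2m_*^{-1/2}\to0$, so the remainder is $o_p(m_*^{-1/2})$. Moreover, $\|U-\sum_kJ_k\xi_k\|=o_p(\rho)$. Hence $x^{\rm T}G(x)<0$ whenever $\|x\|=\rho$, with probability tending to one. By concavity, the maximizer then lies inside the ball and solves $G(x)=0$. Substituting (A6) completes the proof. □

*Proof of Theorem* 1. Let $\mathcal N_j=\{l:\beta_{lj}=0\}$, so that $|\mathcal N_j|>K/2$. By (A3), uniformly in $k$, $j$ and $l\in\mathcal N_j$,

$$\hat\delta_{kl,j}=\beta_{kj}+(\Theta_kW_k)_j-(\Theta_kR_{kl})_j+O_p\{\eta(sm)^{-1/2}\}.\tag{A7}$$

A median lies in any interval that contains more than half of the values. Thus (A1) gives $\max_{k,j}|\tilde\beta_{kj}-\beta_{kj}|=O_p(a)$, which proves (i).

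For (ii), fix $(k,j)$. The variables $(\Theta_kR_{kl})_j$ are conditionally independent over $l$. By Lemma A2(i), the probability that at least $c_0K$ of them exceed $Cxm^{-1/2}$ in absolute value is at most $2^K(2e^{-x^2})^{c_0K}$. Take $x^2=C_1\{1+\log(dK)/K\}$, with $C_1$ large enough to make this bound at most $(dK)^{-2}$. With probability tending to one, for every $(k,j)$, more than $K/2$ indices $l\in\mathcal N_j$ then satisfy $|(\Theta_kR_{kl})_j|\le Cxm^{-1/2}$. Since $K\to\infty$, we have $x^2=o\{\log(dK)\}$. Hence (A7) implies (A4), and Lemma A4(i) applies.

For (iii), on the event of correct selection, (A7) gives for $j\in S_l$

$$\Delta_{lj}=(\Theta_lW_l)_j-|\mathcal N_j|^{-1}\sum_{l'\in\mathcal N_j}(\Theta_lR_{ll'})_j+O_p\{\eta(sm)^{-1/2}\}.$$

Therefore $\max_l\|\Delta_l\|_\infty=O_p(a)$. Let $v$ be as in Lemma A4, and let $v^l$ be $v$ with its entries off $S_l$ set to zero. Define $v^{ll'}$ by $v^{ll'}_j=v^l_j1(l'\in\mathcal N_j)/|\mathcal N_j|$. Then $\|v^l\|_1\le Cs^{1/2}$ and $\|v^{ll'}\|\le C/K$, and

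$$\frac1K\sum_lv^{\rm T}\Delta_l=\frac1K\sum_l(\Theta_lv^l)^{\rm T}W_l-\frac1K\sum_{l,l'}(\Theta_lv^{ll'})^{\rm T}R_{ll'}+o_p(m^{-1/2}).$$

Both sums are diffuse. The right side of (A5) is therefore $\tilde u^{\rm T}W_k+O_p\{(Km)^{-1/2}\}+o_p(m^{-1/2})$. Since $\tilde u^{\rm T}I_k\tilde u=u^{\rm T}(I_{k,SS})^{-1}u$, Lemma A2(ii) completes the proof. □

*Proof of Theorem* 2. By (A6) and Lemma A5, uniformly in $k$ and in Euclidean norm,

$$\tilde\beta_k-\beta_k=\Theta_kW_k+J^{-1}U-\zeta_k+o_p(m_*^{-1/2}),\qquad\zeta_k=\Theta_k\bar R_k+J^{-1}\sum_lJ_l\Theta_l(W_l-\bar R_l).\tag{A8}$$

Since $\|J_l\|\le C/K$, the sum $u^{\rm T}\zeta_k$ is diffuse for every deterministic unit vector $u$.

Condition on the first-diagnosis data $(D_i,T_i,X_i)$ of all subjects; these determine $W_k$. The terms of $u^{\rm T}J^{-1}U$ remain independent. They have conditional mean zero because each martingale integral starts at $T_i$. Their conditional variances are independent over $i$ and are each at most $Cd/M^2$. The sum of these variances has mean $u^{\rm T}J^{-1}u/M$ and variance at most $Cd/M^3=o(M^{-2})$.

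The terms themselves are bounded by $Cd^{1/2}/M=o(M^{-1/2})$, so Lindeberg's theorem applies conditionally. Together with Lemma A2(ii), this shows that the standardized versions of $u^{\rm T}\Theta_kW_k$ and $u^{\rm T}J^{-1}U$ converge to independent standard normal variables. Their combined variance is of exact order $1/m_*$ and $K\to\infty$, so the other terms in (A8) are negligible. This proves (i).

If $K^2\pi\to\infty$, then $M/m\to\infty$. Bernstein's inequality gives $\|J^{-1}U\|_\infty=O_p[\{\log(2d)/M\}^{1/2}]$, and the entries of the $\zeta_k$ are $dK$ diffuse sums. Thus (A8) implies (A4), and selection is consistent. It also gives $\max_l\|\Delta_l\|_\infty=O_p(a)$. With $v^l$ as in the previous proof,

$$\frac1K\sum_lv^{\rm T}\Delta_l=\frac1K\sum_l(v^l)^{\rm T}(\Theta_lW_l-\zeta_l)+\Big(\frac1K\sum_lv^l\Big)^{\rm T}J^{-1}U+o_p(m^{-1/2}).$$

The first sum is diffuse and the second term is $O_p(M^{-1/2})$. Now (A5) and Lemma A2(ii) give (5). □

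*Proof of Theorem* 3. In parts (i)–(iii), the covariates other than $z=Z_1$ are independent symmetric signs that carry no information, and we omit them.

(i) In the first model, $z$ is a symmetric sign and $\lambda_k=1$. Take $\beta_{k1}=1$ for $k\le\lceil K/2\rceil$ and $\beta_{k1}=0$ otherwise, and let the censoring hazard be a constant $c_1$. With $\alpha(z)=\pi\sum_k\exp(\beta_{k1}z)\le C$, we have $q_t(z)=\exp[-\{\alpha(z)+c_1\}t]/2$. Define the second model by

$$\beta'_{k1}=\beta_{k1}-1,\qquad\lambda'_k(t)=g(t)=\frac{\sum_ze^zq_t(z)}{\sum_zq_t(z)},\qquad q'_t(z)=\frac{e^zq_t(z)}{g(t)}.$$

This risk-set measure is produced by the covariate distribution $q'_0$ and the censoring hazard

$$c_1+\alpha(z)+\frac{d}{dt}\log g(t)-g(t)e^{-z}\alpha(z).$$

The function $g$ does not depend on $c_1$, lies in $[e^{-1},e]$ and has a bounded derivative. So this hazard is nonnegative for a sufficiently large constant $c_1$.

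The distribution (2) is the same in the two models. So is $\sum_zq_t(z)$, and hence so is the distribution of the follow-up times of the noncases. The first covariate affects the first $\lceil K/2\rceil$ diseases in one model and the remaining diseases in the other.

(ii) We first compare the parameters $(\theta,\gamma)$ and $(\theta+x,\gamma+y\iota_1)$ in (6), with all entries bounded. Put $A=K\pi$ and $\kappa=A|x|+\pi|y|$. The total hazards of a first and of a second diagnosis are at most $CA$, and they differ between the two models by at most $C\kappa$.

The product of ${\rm pr}(Z_1=z)$ and the first-diagnosis hazard of disease $l$ is $\pi e^{\gamma_lz}/(2\cosh\gamma_l)$, which is free of $\theta$. Define

$$\phi(z)=yz-\log\frac{\cosh(\gamma_1+y)}{\cosh\gamma_1},\qquad\psi(z)=xz-\log\frac{\cosh(\theta+x)}{\cosh\theta}.$$

Up to an error $O(\kappa)$ from the survival factors, the log likelihood ratio $\log\Lambda$ for one subject is as follows.

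| Observation | $\log\Lambda$ |
|---|---|
| One diagnosis, of type $l$ | $1(l=1)\phi(z)$ |
| Two diagnoses, of types $l$ and $k$ | $\psi(z)+\{1(l=1)+1(k=1)\}\phi(z)$ |
| No diagnosis, in the subcohort | $\psi(-z)$ |

A noncase outside the subcohort gives a single outcome, whose probability is bounded away from zero. Since $E(\Lambda-1)=0$, the first two rows imply that $\Lambda-1=O(\pi|y|+A^2|x|)$ for this outcome. The chi-squared divergence for the whole sample, given the subcohort, satisfies

$$1+\chi^2\le\exp\Big\{\sum_{i=1}^nE(\Lambda_i-1)^2\Big\}.\tag{A9}$$

Take $y=0$. One diagnosis has probability $O(A)$ and two have probability $O(A^2)$. Thus $E(\Lambda-1)^2$ is at most $CA^2x^2$ outside the subcohort and at most $Cx^2$ inside it. The exponent in (A9) is therefore at most $Cx^2(M+\tilde n)$.

Apply this with $\theta=0$ and $x=x_n$, taking $\gamma_k=-x_n$ for $k\le\lceil K/2\rceil$ and $\gamma_k=0$ otherwise. The two models have the stated coefficients. Moreover $\chi^2\to0$, so the total variation distance tends to zero.

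(iii) Take $\theta=b$, $\gamma=0$, $x=x_0m^{-1/2}$ and $y=y_0m^{-1/2}$. Since $M/m$ is bounded, $A^2=O(\pi)$ and $A\to0$. The contributions to the exponent in (A9) are as follows.

* A single diagnosis of type 1 has probability $\pi\{1+o(1)\}$, and $\Lambda-1=yz+o(m^{-1/2})$. The contribution tends to $y_0^2$.
* Other single diagnoses contribute $O(nA\kappa^2)=O(A^3/\pi)=o(1)$.
* Two diagnoses, one of which is of type 1, contribute $O(n\pi A/m)=o(1)$.
* Other pairs of diagnoses occur in an expected number $M+o(m)$ of subjects. Among them $z$ has limiting distribution proportional to $e^{bz}$, and $\Lambda-1=x(z-\tanh b)+o(m^{-1/2})$. The contribution is $(M/m)x_0^2\cosh^{-2}b+o(1)$.
* For noncases in the subcohort, $z$ has limiting distribution proportional to $e^{-bz}$, and $\Lambda-1=-x(z+\tanh b)+o(m^{-1/2})$. The contribution is $(\tilde n/m)x_0^2\cosh^{-2}b+o(1)$.
* The other noncases contribute $O\{n(\pi^2+A^4)/m\}=o(1)$.

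The exponent therefore tends to $y_0^2+rx_0^2\cosh^{-2}b$.

Under the two models, $m^{1/2}(\hat\beta_{11}-b)$ converges to $N(0,v)$ and $N(x_0+y_0,v)$, respectively. The chi-squared divergence between these limits is $\exp\{(x_0+y_0)^2/v\}-1$. This divergence does not increase under a mapping of the data, and it is lower semicontinuous under weak convergence. Hence

$$(x_0+y_0)^2/v\le y_0^2+rx_0^2\cosh^{-2}b$$

for all $x_0$ and $y_0$. Taking $y_0=0$ shows that $r>0$. Taking $y_0=1$ and $x_0=r^{-1}\cosh^2b$ gives the bound on $v$. Finally, since $A\to0$, both $f_1(t)$ and the first diagonal entry of $V_1(t)$ tend to one uniformly. Thus $\sigma_{11}^2\to1$.

(iv) Let all covariates be independent symmetric signs, with $\lambda_k=1$ and no censoring before time 1. Let $P_0$ be the model with all coefficients zero, and put $\sigma^{-2}=\int_0^1E_0\{Y(t)\}\,dt$. Let $P_{kj}$ have the single nonzero coefficient

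$$\beta_{kj}=x=(1-c)\sigma\{2\log(dK)/m\}^{1/2}.$$

Since $x\to0$, we have $\sigma_{kj}/\sigma\to1$, so $b_{\min}$ is as stated. Now

$$\log\frac{dP_{kj}}{dP_0}=\sum_{i=1}^n\Big\{xZ_{ij}N_{ik}(1)-\pi(e^{xZ_{ij}}-1)\int_0^1Y_i(t)\,dt\Big\}.$$

Under $P_{kj}$, this has mean $\{1+o(1)\}mx^2/(2\sigma^2)=\{(1-c)^2+o(1)\}\log(dK)$ and variance at most $Cmx^2$. By Chebyshev's inequality, it exceeds $(1-c)\log(dK)$ with probability $o(1)$, uniformly in $(k,j)$.

Let $E_{kj}$ be the event that a procedure selects exactly the coefficient $(k,j)$. Then $P_{kj}(E_{kj})\le o(1)+(dK)^{1-c}P_0(E_{kj})$. The events $E_{kj}$ are disjoint, so the average of $P_{kj}(E_{kj})$ is at most $o(1)+(dK)^{-c}$. □
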